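# Exact limits of universal summarization under the uniform average

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graves, Ning and Basu model summarization as reporting $j$ of $v$ binary events. A summarizer that must learn the source from $n$ reports is scored by its semantic loss, averaged uniformly over all sources. We prove matching lower and upper bounds for this criterion, with semantic weights normalized to total one.

For fixed $v$, $j<v$ and weights, the least excess loss over a summarizer that knows the source is $(\kappa+o(1))/n$. The constant $\kappa$ is explicit, and is zero only if knowing the source is useless. If $v\to\infty$ and the number $b$ of admissible summaries satisfies $\ln b=o(2^{v-j})$, the largest excess over all weights is, uniformly in $n$, asymptotic to
$$\Big(1-\sqrt{\tfrac{n}{n+2^v}}\Big)\sqrt{\tfrac{(2^j-1)\ln b}{2^{v+1}}}.$$
When $v-j\to\infty$ we also find the limit of the loss itself for the hardest weights. It has a sharp threshold at $\log_2\log_2 v$ omitted events, even when the source is known.

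## I. Introduction

Suppose that the following machine log must be cut down to one line.

| Alarm | Raised |
|---|---|
| Fan failure | ✓ |
| Overheating | ✓ |
| Disk full | |
| Link down | ✓ |

If a failed fan nearly always overheats the machine and drops the link, then "fan failure" tells an experienced operator almost everything. If fans often fail harmlessly, "overheating" may say much more. The operator knows which is the case, but a summarizer has to find out from old logs. We ask how much it must lose as a result.

Graves, Ning and Basu [1] gave a model for this situation. They showed that a summarizer based on add-one estimates is within $O(\ln n/\sqrt n)$ of the best summarizer that sees $n$ reports, for fixed report length and on average over all sources. This does not say how far the best summarizer is from one that knows the source, or whether either has small loss. We answer these questions with three results.

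1. Unless the weights make learning unnecessary, the gap has order exactly $1/n$. We find the constant and show that the summarizer of [1] attains it.
2. For long reports, and summaries that are not almost as long as the report, we find the largest gap for every history length. Halving it takes about $2^v/3$ reports, even for one-line summaries.
3. For long reports, we determine which summary and history lengths give vanishing loss for all weights.

Other theoretical models of summarization ask different questions. Arda and Yener [2] derive a rate-distortion bound. The "naive agent" of Guo and Spiess [3] reads a summary as the user of [1] does, but their main model takes the distribution as known. Our closest precedents are in Bayesian decision theory. For normal models, the factor $\sqrt{n/(n+n_0)}$ in the value of a sample is classical [4]. For adaptively sampled Bernoulli arms with a regular prior, Komiyama et al. [5] show that the Bayesian regret has order $1/n$, and determine the constant within a factor of $4.8$. Here the rewards are dependent ratios, no regularity is assumed of their joint law, and their number grows with $v$.

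The main difficulty is that the error of a Gaussian approximation exceeds the regret itself when $n$ is very large. We avoid this by representing the history as a *quantized copy of the source distribution* and analyzing the quantization noise. The ingredients are known: geometric representations of urn models [6], dithering [7], Lindeberg's method for maxima [8], [9], and second moment arguments like those used for correlated random energies [10] and for subcubes of random Boolean functions [11].

## II. Notation

Let $\mathcal X=\{0,1\}^v$ and $K=2^v$. The summary length satisfies $1\le j<v$, and $k=v-j$ is the number of omitted events. For a vector $w$ and a set $\mathcal A$ of its indices, $w(\mathcal A)$ is the sum of the entries in $\mathcal A$. The all-ones vector is $\mathbf 1$, and $1_{\mathcal A}$ is the indicator of $\mathcal A$. Between sequences, $\sim$ means that the ratio tends to one.

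## III. System Model and Justification

We use the model of [1]. Reports $X(1),\dots,X(n)$ are independent with distribution $p$ on $\mathcal X$. The summarizer sees all of them and must summarize $X(1)$. A summary $y$ names $j$ events and gives each a value. The $2^k$ reports that agree with it form a subcube $\mathcal X(y)$. The user knows $p$ and interprets $y$ as $i_y=p(\,\cdot\mid\mathcal X(y))$.

The summaries in [1] are described as extractive, but the minimizations there range over all $y$. Our results hold under either convention.

- Only *truthful* summaries, those with $X(1)\in\mathcal X(y)$, are admissible. Their number is $b=\binom vj$.
- All summaries are admissible. Their number is $b=2^j\binom vj$.

The semantic weight $u(x,\mathcal W)\ge0$ is the importance of conveying that $x\in\mathcal W$. It is zero if $x\notin\mathcal W$. By [1, Lemma 4], the semantic loss is the expectation of
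$$\sum_{\mathcal W\subseteq\mathcal X}u(X(1),\mathcal W)\,\big(1-i_Y(\mathcal W)\big),$$
where $Y$ is the summary. **All weights are normalized**: $\sum_{\mathcal W}u(x,\mathcal W)=1$ for every $x$. This only fixes the scale, because weight placed on $\mathcal W=\mathcal X$ costs nothing.

For a positive vector $w$ on $\mathcal X$, put
$$g_x(a)=\sum_{\mathcal W\ni a}u(x,\mathcal W)\in[0,1],\qquad \theta_{x,y}(w)=\frac{\sum_{a\in\mathcal X(y)}g_x(a)w(a)}{w(\mathcal X(y))}.$$
The loss of summary $y$ at report $x$ is then $1-\theta_{x,y}(p)$.

### A. Universal summarization

The uniform average semantic loss is the expected loss when the source distribution $P$ is drawn uniformly from the simplex.

**Definition 1.** Let $L_n(u)$ be the least uniform average semantic loss of a summarizer that sees $n$ reports. Let $L_\infty(u)$ be the same minimum for a summarizer that also sees $P$. The *regret* is
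$$\rho_n(u)=L_n(u)-L_\infty(u).$$

The regret plays the part of average redundancy in universal source coding. In particular, $\rho_1(u)$ is the regret with no history.

**Definition 2.** The weights are *trivial* if each report has an admissible summary that is optimal for every $p$ of full support.

## IV. Results

We begin with fixed $v$, $j$ and $u$. Let $w_x=\mathbf 1+1_{\{x\}}$, $s_{x,y}=w_x(\mathcal X(y))$ and $\theta^0_{x,y}=\theta_{x,y}(w_x)$. With $X=X(1)$, and $Y^*$ an optimal summary given $X$ and $P$, define
$$\kappa(u)=\frac12\,\mathbb E\left[\frac{s_{X,Y^*}\big(\theta_{X,Y^*}(P)-\theta^0_{X,Y^*}\big)}{P(\mathcal X(Y^*))}\right].$$

**Theorem 3.** *Fix $v$, $j$ and $u$. If $u$ is trivial, then $\kappa(u)=0$ and $\rho_n(u)=0$ for all $n$. Otherwise $0<\kappa(u)<\infty$ and*
$$\lim_{n\to\infty}n\rho_n(u)=\kappa(u).$$
*In both cases the summarizer of [1, Theorem 8] has uniform average loss $L_n(u)+o(1/n)$.*

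The proof is in Appendix B.

Thus the guarantee $O(\ln n/\sqrt n)$ of [1] improves to $o(1/n)$, and no summarizer has a better leading term. The theorem does not say how large $n$ must be. The next one covers all $n$.

Define the *parity weights* by $u(x,\mathcal W)=1$ when $\mathcal W$ is the set of reports whose number of ones has the same parity as that of $x$.

**Theorem 4.** *Let $v\to\infty$, with $j=j(v)$ such that $\ln b=o(2^k)$, and put*
$$\sigma=\sqrt{\frac{(2^j-1)\ln b}{2^{v+1}}}.$$
*Uniformly over all $n\ge1$ and all weights $u$,*
$$\rho_1(u)-o(\sigma)\ \le\ \frac{\rho_n(u)}{1-\sqrt{n/(n+2^v)}}\ \le\ \sigma+o(\sigma).$$
*The parity weights have $\rho_1(u)\sim\sigma$.*

**Corollary 5.** *Under the same hypothesis, uniformly in $n\ge1$,*
$$\sup_u\rho_n(u)\sim\Big(1-\sqrt{\frac n{n+2^v}}\Big)\,\sigma .$$

The proof is in Appendix C.

The hypothesis holds for $j\le v-2\log_2\log_2v$ with truthful summaries, and for $j\le v-2\log_2v$ with unrestricted ones. In these ranges the shape of the curve does not depend on $j$. A history of $o(2^v)$ reports removes a vanishing fraction of the largest regret, and $2^v/3$ reports remove half of it.

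Also, $\sigma\to0$. So the uniform average is a lenient test in these ranges: a summarizer that ignores the history already has small regret.

Small regret does not imply small loss. Let $\bar L_n=\max_uL_n(u)$, where $n=\infty$ is allowed. For $d>\beta\ge0$ put
$$\phi_\beta(d)=d\,(1-\beta/d)^{1-d/\beta}\quad(\beta>0),\qquad\phi_0(d)=ed .$$
This function increases continuously from $\beta$ to $\infty$.

**Theorem 6.** *Let $v\to\infty$ and $k\to\infty$, and suppose that*
$$2^kv^{-k/2^k}\to\alpha\in[0,\infty],\qquad 2^{v+k}/n\to\beta\in[0,\infty].$$
*If $\alpha$ or $\beta$ is infinite, then $\bar L_n\to1$. Otherwise*
$$\bar L_n\to\int_0^\infty\frac{\delta}{z+\delta}\,ze^{-z}\,dz,$$
*where $\delta=\beta$ if $\alpha\le\beta$, and $\delta$ solves $\phi_\beta(\delta)=\alpha$ if $\alpha>\beta$.*

**Corollary 7.** *Let $v\to\infty$, with $k$ and $n$ arbitrary. Then $\bar L_n\to0$ if and only if $2^kv^{-k/2^k}\to0$ and $n/2^{v+k}\to\infty$.*

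The proofs are in Appendix D.

Fix $\eta>0$. If $k\le\log_2\log_2v-\eta$, the loss vanishes for all weights exactly when $n/2^{v+k}\to\infty$. If $k\ge\log_2\log_2v+\eta$, the loss for the hardest weights tends to its maximum value even when the source is known. At the threshold $v=2^{2^k}$, a known source gives $\delta=1/e$ and a limiting loss of about $0.219$.

## V. Conclusion

For fixed parameters, the summarizer of [1] cannot be improved to first order under the uniform average. For long reports, that criterion permits vanishing loss for all weights only if nearly every event is reported. Guarantees of this kind for short summaries therefore need structure in the prior or in the weights.

One question remains open. When $2^k=O(\ln b)$, we have not found an asymptotic formula for the regret that is uniform in $n$.

## Appendix A: Lemmas

We condition on $X(1)=x$ and drop $x$ from subscripts. The conditional law of $P$ is Dirichlet with parameter $w_x$.

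Let $\mathcal I$ be $\mathcal X$ with $x$ replaced by two copies, so that $|\mathcal I|=K+1$. Both copies keep the value $g_x(x)$. Let $\mathcal C_y\subseteq\mathcal I$ correspond to $\mathcal X(y)$, so that $|\mathcal C_y|=s_y\in\{2^k,2^k+1\}$.

Let $Z=(Z_i)_{i\in\mathcal I}$ have independent exponential entries of mean one. Merging the two copies in $Z/Z(\mathcal I)$ gives the conditional law of $P$. We therefore write $P=Z/Z(\mathcal I)$.

For a vector $z$ on $\mathcal I$, define
$$\bar z_y=\frac{z(\mathcal C_y)}{s_y},\qquad A_y(z)=\frac1{s_y}\sum_{i\in\mathcal C_y}(g_i-\theta^0_y)z_i .$$
Then $A_y(\mathbf 1)=0$, and for positive $z$,
$$\theta_y(z)=\theta_y^0+A_y(z)/\bar z_y.\tag{1}$$
Put $\Phi=\max_y\theta_y$. All maxima over $y$ range over admissible summaries.

**Lemma 8.** *Let $N$ be uniform on the nonnegative integer vectors on $\mathcal I$ with sum $m$, and put*
$$r_m=\mathbb E\Phi(Z)-\mathbb E\Phi(\mathbf 1+N).$$
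*Then $r_m$ is nonnegative and nonincreasing, and $\rho_n(u)$ is the average of $r_{n-1}$ over $x\in\mathcal X$.*

*Proof.* Draw a history of $m$ samples from $P$ on $\mathcal I$. Its count vector $N$ is uniform, and the posterior of $P$ is Dirichlet with parameter $\mathbf 1+N$. A normalized subvector of a Dirichlet vector is again Dirichlet. Hence the posterior mean of $\theta_y(P)$ is $\theta_y(\mathbf 1+N)$.

This mean does not depend on how the occurrences of $x$ divide between the copies. So a summarizer can compute it, and the best one maximizes it. The means are martingales in $m$, closed by $\theta_y(P)$. Jensen's inequality gives nonnegativity and monotonicity. Finally, $X(1)$ is uniform on $\mathcal X$. ∎

For $h>0$, round $Z$ up to multiples of $h$:
$$Z_i^h=h(\lfloor Z_i/h\rfloor+1)=Z_i+hU_i^h,\qquad T_h=\sum_i\lfloor Z_i/h\rfloor .$$
Put $Z^0=Z$ and $R(h)=\mathbb E[\Phi(Z)-\Phi(Z^h)]$.

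**Lemma 9.**

*(a) The $U_i^h\in(0,1]$ are i.i.d. with mean $\frac12+O(h)$, and are independent of $Z^h$. The variance of $Z_i^h/\mathbb EZ_i^h$ is $e^{-h}$.*

*(b) $R(h)=\mathbb E\,r_{T_h}$, and $R$ is nondecreasing.*

*(c) For every $y$,*
$$\theta_y(Z)-\theta_y(Z^h)=\frac{h}{Z^h(\mathcal C_y)}\sum_{i\in\mathcal C_y}\big(\theta_y(Z)-g_i\big)U_i^h.\tag{2}$$

*(d) Let $K\to\infty$ with $n/K$ bounded away from zero. Define $h_\pm$ by $(e^{h_\pm}-1)^{-1}=(1\pm K^{-1/4})n/K$. Then $h_\pm\sim\ln(1+K/n)$, and $T_{h_-}\le n-1\le T_{h_+}$ with probability tending to one.*

*Proof.* The integer and fractional parts of $Z_i/h$ are independent. The integer part is geometric, with mean $t=(e^h-1)^{-1}$ and variance $t(1+t)$. The fractional part has density proportional to $e^{-hz}$ on $[0,1)$. This proves (a).

The probability of a vector of integer parts depends only on its sum. Given $T_h=m$, the vector $Z^h/h$ therefore has the law of $\mathbf 1+N$. Since $\Phi$ is scale invariant and $T_h$ is nonincreasing in $h$, (b) follows.

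For (c), substitute $Z^h=Z+hU^h$ in the numerator and denominator of $\theta_y$.

For (d), $T_{h_\pm}$ has mean $n(1\pm K^{-1/4})(1+1/K)$ and variance $O(n^2/K)$. Apply Chebyshev's inequality. ∎

The remaining lemmas assume the hypothesis of Theorem 4. Put
$$s=2^k,\qquad\varepsilon=\sqrt{(\ln b)/s}.$$
Then $\varepsilon\to0$ and $\sigma=\varepsilon\sqrt{(1-2^{-j})/2}$, so $\sigma$ and $\varepsilon$ have the same order. Since $b\ge v$, we have $s^{-1/2}=o(\varepsilon)$.

Call a random vector $\xi$ *tame* if its entries are i.i.d. and centered, with $\mathbb Ee^{|\xi_i|/c_0}\le2$ for a constant $c_0$ independent of $v$. Implied constants may depend on $c_0$, but not on $x$ or $u$.

**Lemma 10.** *Let $\xi$ be tame, let $|a_{y,i}|\le1$, and put $M=\max_y|s_y^{-1}\sum_{i\in\mathcal C_y}a_{y,i}\xi_i|$. Then $\|M\|_4=O(\varepsilon)$. If also $|\xi_i|\le1$, then*
$$\mathbb EM=O\big(\varepsilon\sqrt{\operatorname{Var}\xi_i}+\varepsilon^2\big).$$
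*Moreover, $\|\max_y1/\bar Z_y\|_4=O(1)$.*

*Proof.* Bernstein's inequality [12] and a union bound give
$$\Pr(M>d)\le2b\exp(-cs\min\{d^2,d\}).$$
In the bounded case they give $\Pr(M>d)\le2b\exp(-sd^2/(2\operatorname{Var}\xi_i+d))$. Integrating these tails proves the first two claims.

For $l=s/2$,
$$\mathbb E\bar Z_y^{-l}=\frac{s_y^l}{(s_y-1)\cdots(s_y-l)}\le2^l.$$
Hence $\|\max_y1/\bar Z_y\|_l\le2b^{2/s}=O(1)$, and $l\ge4$ for large $v$. ∎

Let $G$ be a standard Gaussian vector on $\mathcal I$. The next lemma adapts the interpolations of [8], [9]. Its error does not depend on $|\mathcal I|$.

**Lemma 11.** *If $\xi$ is tame with $\operatorname{Var}\xi_i=\tau^2$, then for any real numbers $c_y$,*
$$\mathbb E\max_y\big(c_y+A_y(\xi)\big)=\mathbb E\max_y\big(c_y+\tau A_y(G)\big)+O(\varepsilon^{4/3}).$$

*Proof.* Put $\gamma=s\varepsilon^{2/3}$ and
$$F(z)=\gamma^{-1}\ln\sum_ye^{\gamma(c_y+A_y(z))}.$$
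This is within $(\ln b)/\gamma=\varepsilon^{4/3}$ of the maximum. Let $\pi_y(z)$ be the terms of the sum, normalized to total one.

The derivative $\partial_i^3F$ is $\gamma^2$ times the third central moment of $\partial_iA_y$ under $\pi$. Hence
$$|\partial_i^3F(z)|\le8\gamma^2s^{-3}\sum_{y:\,i\in\mathcal C_y}\pi_y(z).$$
Changing $z_i$ by $d$ changes each $\pi_y$ by a factor of at most $e^{2\gamma|d|/s}$, and $\gamma/s\to0$.

Take $\xi$ and $G$ independent. Let each $H_i$ independently equal $\xi_i$ with probability $\lambda$, and $\tau G_i$ otherwise. Let $H^{(i)}$ be $H$ with entry $i$ set to zero. With $e_i$ the unit vectors,
$$\frac d{d\lambda}\mathbb EF(H)=\sum_i\mathbb E\big[F(H^{(i)}+\xi_ie_i)-F(H^{(i)}+\tau G_ie_i)\big].$$
In the Taylor expansions about $H^{(i)}$, the terms through second order cancel in expectation. By tameness, term $i$ is therefore
$$O(\gamma^2s^{-3})\sum_{y:\,i\in\mathcal C_y}\mathbb E\pi_y(H^{(i)}).$$
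Independence gives $\mathbb E\pi_y(H)\ge\mathbb E\pi_y(H^{(i)})\,\mathbb Ee^{-2|H_i|}$, and the last factor is bounded below. So $H^{(i)}$ may be replaced by $H$.

Each $y$ occurs for at most $s+1$ indices $i$, and $\sum_y\pi_y=1$. The derivative is thus $O(\gamma^2s^{-2})=O(\varepsilon^{4/3})$. Integrate over $\lambda\in[0,1]$. ∎

**Lemma 12.** *For all weights, $\mathbb E\max_yA_y(G)\le\sigma+o(\sigma)$. For the parity weights, $\mathbb E\max_yA_y(G)\sim\sigma$.*

*Proof.* We use three standard facts [12] about the maximum $M$ of $m$ centered, jointly Gaussian variables.

- (G1) If the variances are at most $\varsigma^2$, then $\mathbb E(M-\varsigma\sqrt{2\ln m})_+=O(\varsigma)$.
- (G2) If the variances are one and the correlations are at most $\varrho$, then $\mathbb EM\ge(1-o(1))\sqrt{2(1-\varrho)\ln m}$ as $m\to\infty$. This follows from the Sudakov–Fernique inequality.
- (G3) If the variances are one, then $\Pr(M\ge\mathbb EM+d)\le e^{-d^2/2}$ for $d\ge0$.

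By passing to subsequences, we may assume that $j\to\infty$ or that $j$ is constant.

*Upper bound.* Since $g_i\in[0,1]$, we have $\operatorname{Var}A_y(G)\le1/(4s)$. If $j\to\infty$, (G1) gives the claim.

Now let $j$ be constant, so that $\ln b\sim j\ln v$. Let $\hat g(\mathcal T)$ be the Fourier–Walsh coefficients of $g$ on $\mathcal X$, and let $\bar g=\hat g(\emptyset)$. Call $y$ *exceptional* if its events include a nonempty set $\mathcal T$ with $|\hat g(\mathcal T)|>1/\ln v$.

By Parseval's identity, there are at most $2^jv^{j-1}\ln^2v$ exceptional summaries. Since $j-1\le j(1-2^{-j})$, their level $\varsigma\sqrt{2\ln m}$ in (G1) is at most $\sigma+o(\sigma)$.

For any other $y$, we have $|\theta^0_y-\bar g|\le2^j/\ln v+1/s=o(1)$. Put
$$A_*=K^{-1}\sum_i(g_i-\bar g)G_i,\qquad\nu_i=(g_i-\bar g)^2.$$
Then $\nu(\mathcal C_y)\le s/4+o(s)$ and $\nu(\mathcal I)\le K/4+1$. As $K=2^js$,
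$$s^2\operatorname{Var}\big(A_y(G)-A_*\big)=(1-2^{1-j})\nu(\mathcal C_y)+4^{-j}\nu(\mathcal I)+o(s)\le\frac s4(1-2^{-j})+o(s).$$
So the level in (G1) for these differences is also at most $\sigma+o(\sigma)$. The two expected overshoots and $\mathbb E|A_*|$ are all $O(s^{-1/2})=o(\sigma)$. This proves the upper bound.

*Parity weights.* Here $\theta_y^0=\frac12+O(1/s)$. After changing the signs of some $G_i$, the variable $A_y(G)$ differs from $B_y/(2\sqrt s)$ by a Gaussian of variance $O(s^{-2})$, where
$$B_y=s^{-1/2}\sum_{i\in\mathcal X(y)}G_i .$$
These differences are negligible by (G1). It remains to show that
$$\mathbb E\max_yB_y\ge(1-o(1))\sqrt{2(1-2^{-j})\ln b}.$$

Suppose $j\to\infty$. Since also $k\to\infty$, we have $\ln v=o(\ln b)$. The correlation of $B_y$ and $B_{y'}$ is $|\mathcal X(y)\cap\mathcal X(y')|/s$. For fixed $l$ and $y$, it exceeds $2^{-l}$ for at most $(2v^2)^l$ summaries $y'$. Greedy selection gives $b^{1-o(1)}$ summaries with pairwise correlations at most $2^{-l}$. Apply (G2), and then let $l\to\infty$.

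Suppose $j$ is constant, and use only truthful summaries. The variables
$$B_y'=(1-2^{-j})^{-1/2}\Big(B_y-2^{-j}s^{-1/2}\sum_{i\in\mathcal X}G_i\Big)$$
have variance one. If two summaries share $l$ events, their correlation is
$$\varrho_l=\frac{2^l-1}{2^j-1}\le\frac l{2j-l}.$$
For $l\ge1$, this inequality is equivalent to $(2^j-2^l)/(2^l-1)\ge2(j-l)/l$. That is clear for $l=1$, and follows from $2^{j-l}-1\ge j-l$ for $l\ge2$.

Let $Q$ count the $B_y'$ that exceed $a=\sqrt{2j\ln v}$. Then $\mathbb EQ=\Omega(1/a)$. There are $O(v^{2j-l})$ pairs sharing $l$ events. Both members of such a pair exceed $a$ with probability at most
$$e^{-a^2/(1+\varrho_l)}\le v^{-(2j-l)}.$$
So $\mathbb EQ^2=O(1)$, and $\Pr(Q>0)\ge(\mathbb EQ)^2/\mathbb EQ^2=\Omega(a^{-2})$. By (G3), $\mathbb E\max_yB_y'\ge a-O(\sqrt{\ln a})$. The term subtracted from $B_y$ is common to all $y$ and has mean zero, so the claim follows. ∎

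## Appendix B: Proof of Theorem 3

Let $\kappa_x$ be the expectation defining $\kappa(u)$, including the factor $\frac12$, conditioned on $X=x$.

**Expansion of $R$.** Two of the rational functions $\theta_y$ are either identical or differ almost everywhere. So, near almost every $z$, the function $\Phi$ coincides with any $\theta_y$ that is maximal at $z$. Hence, almost surely as $h\to0$,
$$\frac{\Phi(Z)-\Phi(Z^h)}h+\sum_iU_i^h\,\partial_i\Phi(Z)\to0.$$
For $i\in\mathcal C_y$ we have $\partial_i\theta_y(z)=(g_i-\theta_y(z))/z(\mathcal C_y)$. By this and (2), both terms are bounded by $\max_ys_y/Z(\mathcal C_y)$. That bound is integrable because $s_y\ge2$.

The sawtooth $U_i^h$ satisfies $\mathbb E[f(Z)U_i^h]\to\frac12\mathbb Ef(Z)$ whenever $f(Z)$ is integrable. This is immediate for indicators of boxes, and extends by $L^1$ approximation. Therefore
$$\frac{R(h)}h\to c:=-\frac12\,\mathbb E\sum_i\partial_i\Phi(Z)=\frac12\,\mathbb E\frac{s_{Y^*}(\theta_{Y^*}(Z)-\theta^0_{Y^*})}{Z(\mathcal C_{Y^*})}=\frac{\kappa_x}K.\tag{3}$$
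The last step uses that $Z(\mathcal I)$ is independent of $P$ and that $\mathbb E[1/Z(\mathcal I)]=1/K$.

**Positivity.** Fix all coordinates except the $i$th, and let $f(z)$ be $\Phi$ along the resulting line. It is a maximum of finitely many linear fractional functions, so it is continuous and piecewise smooth. Integration by parts gives
$$\int_0^\infty(z-1)f'(z)e^{-z}dz=\int_0^\infty zf''(z)e^{-z}dz+J_i,$$
where
$$J_i=\sum_{z>0}ze^{-z}\big(f'(z+)-f'(z-)\big)\ge0.$$
Every $\theta_y$ satisfies $\sum_iz_i\partial_i\theta_y=0$ and $\sum_iz_i\partial_i^2\theta_y=0$. Also $|z_i\partial_i^2\theta_y|\le2/z(\mathcal C_y)$, which is integrable. Averaging over the other coordinates and summing over $i$ thus gives
$$2c=\sum_i\mathbb EJ_i.$$

Suppose the maximizing function changes at a point of the line. The difference of the two functions has a positive denominator and a nonzero numerator of degree at most two. The numerator changes sign there, so the root is simple. Hence $J_i>0$.

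Distinct functions $\theta_y$ have distinct restrictions to almost every line. So if $c=0$, the indicator of $\{\theta_y=\Phi\}$ is almost everywhere constant along almost every line in each coordinate direction. It is then almost everywhere constant. Some $y$ therefore has $\theta_y=\Phi$ almost everywhere, and everywhere by continuity.

Conversely, if such a $y$ exists, then every $J_i$ vanishes, and $r_m=0$ for all $m$ by the proof of Lemma 8. Thus $\kappa(u)>0$ exactly when $u$ is not trivial.

**Fixed history length.** Let $c>0$. By Lemma 9(b) and (3),
$$\sum_m\binom{m+K}Kr_me^{-hm}=\frac{R(h)}{(1-e^{-h})^{K+1}}\sim ch^{-K}.$$
Karamata's theorem [13, XIII.5] states that if $a_m\ge0$ and $\sum_ma_me^{-hm}\sim ch^{-K}$ as $h\to0$, then $\sum_{m\le M}a_m\sim cM^K/K!$.

For fixed $\lambda>1$, the mean of $r_m$ over $M<m\le\lambda M$, with weights $\binom{m+K}K$, is therefore asymptotic to
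$$\frac cM\cdot\frac{(K+1)(\lambda^K-1)}{\lambda^{K+1}-1}.$$
This mean lies between $r_{\lfloor\lambda M\rfloor}$ and $r_M$. Letting $\lambda\downarrow1$ gives $mr_m\to cK=\kappa_x$. Now average over $x$.

**The summarizer of [1].** Put $w=\mathbf 1+N$ with $m=n-1$, so that $w(\mathcal I)=n+K$. In our notation, that summarizer maximizes
$$\theta_y(w)\,\frac{w(\mathcal C_y)}{w(\mathcal C_y)+1_{\mathcal X(y)}(x)}.$$
Its posterior expected loss exceeds the optimum by some $\Delta_n\le\max_y1/w(\mathcal C_y)$.

Almost surely, $w/(n+K)\to P$, and distinct functions $\theta_y$ take distinct values at $P$. So $\Delta_n=0$ for all large $n$. By Jensen's inequality,
$$\frac{n+K}{w(\mathcal C_y)}\le\mathbb E\Big[\frac1{P(\mathcal C_y)}\,\Big|\,N\Big].$$
These conditional expectations of an integrable variable are uniformly integrable. Hence $n\,\mathbb E\Delta_n\to0$. ∎

## Appendix C: Proof of Theorem 4

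By Lemma 8, it suffices to prove the theorem with $r_{n-1}$ and $r_0$ in place of $\rho_n$ and $\rho_1$. To obtain uniformity, we work along an arbitrary sequence of triples $(x,u,n)$ and pass to subsequences when needed.

Write $O_*(d)$ for variables $E_y$ with $\mathbb E\max_y|E_y|=O(d)$. Put $\psi(h)=1-e^{-h/2}$. We first show that every bounded sequence $h=h(v)>0$ satisfies
$$r_0-o(\sigma)\le R(h)/\psi(h)\le\sigma+o(\sigma).\tag{4}$$

**Gaussian approximation.** For bounded $h\ge0$, let $V=Z^h/\mathbb EZ_i^h$. Then $V-\mathbf 1$ is tame and $V\ge Z/(1+h)$. By (1), Lemma 10 and Hölder's inequality,
$$\theta_y(Z^h)=\theta_y^0+A_y(V)+A_y(V)\frac{1-\bar V_y}{\bar V_y}=\theta_y^0+A_y(V)+O_*(\varepsilon^2).\tag{5}$$
Let $\Gamma(\tau)=\mathbb E\max_y(\theta_y^0+\tau A_y(G))$. Lemmas 9(a) and 11 give
$$\mathbb E\Phi(Z^h)=\Gamma(e^{-h/2})+o(\sigma).\tag{6}$$
Taking $h=0$ shows that $r_0=\Gamma(1)-\Gamma(0)+o(\sigma)$. By Lemma 12, $r_0\le\sigma+o(\sigma)$. For the parity weights, the $\theta_y^0$ agree up to $O(1/s)$, so $r_0\sim\sigma$.

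The function $\Gamma$ is convex and the maximum is subadditive. Hence, for $0\le\tau\le1$,
$$(1-\tau)\big(\Gamma(1)-\Gamma(0)\big)\le\Gamma(1)-\Gamma(\tau)\le(1-\tau)\,\mathbb E\max_yA_y(G).$$
With (6), this proves (4) when $h$ is bounded away from zero.

**Fine quantization.** Now let $h\to0$, so that $\psi(h)\sim h/2$. The error in (6) may be too large, and we use (2) instead. Lemmas 9(a) and 10 and Hölder's inequality give
$$\frac{\theta_y(Z)-\theta_y(Z^h)}h=\frac{\bar U_y^hA_y(Z)/\bar Z_y-A_y(U^h)}{\bar Z_y+h\bar U_y^h}=\frac12A_y(Z)-A_y(U^h)+O_*(\varepsilon^2+h\varepsilon).\tag{7}$$
In particular, $\theta_y(Z)-\theta_y(Z^h)=O_*(h\varepsilon)$.

For the lower bound, let $\hat Y$ maximize $\theta_y(Z^h)$, with ties broken by a fixed order. It is independent of $U^h$, and $A_y(\mathbf 1)=0$, so $\mathbb EA_{\hat Y}(U^h)=0$. By (5) for $Z$, and the preceding estimate,
$$\mathbb EA_{\hat Y}(Z)=\mathbb E\big[\Phi(Z^h)-\theta^0_{\hat Y}\big]+o(\sigma)\ge r_0-o(\sigma).$$
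Since $\Phi(Z)\ge\theta_{\hat Y}(Z)$, (7) gives $R(h)/h\ge r_0/2-o(\sigma)$.

For the upper bound, let $Y^*$ maximize $\theta_y(Z)$. Lemmas 11 and 12 give $\mathbb E\max_yA_y(Z)\le\sigma+o(\sigma)$. So by (7), uniformly for $h\le h'\le2h$,
$$R(h')/h'\le\sigma/2-\mathbb EA_{Y^*}(U^{h'})+o(\sigma).\tag{8}$$
Here $Y^*$ depends on the quantization noise, but it is the same for all $h'$. We therefore dither the step size. Average (8) over $1/h'$ uniform in $[1/h-h^{-1/2},\,1/h]$, and let $\tilde U_i$ be the average of $U_i^{h'}$.

The variable $Z_i/h'$ sweeps an interval of length $Z_i/\sqrt h$. Hence
$$|\tilde U_i-\tfrac12|\le\min\{\tfrac12,\sqrt h/Z_i\}.$$
The $\tilde U_i$ are thus i.i.d. in $[0,1]$, with variance tending to zero. Lemma 10 gives $\mathbb E\max_y|A_y(\tilde U)|=o(\sigma)$.

Since $R(h)\le R(h')$ and $h'\sim h$ uniformly, we obtain $R(h)/h\le\sigma/2+o(\sigma)$. This completes the proof of (4).

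**Fixed history length.** Put
$$\psi_n=1-\sqrt{n/(n+K)}=\psi\big(\ln(1+K/n)\big).$$

Suppose $n/K\to0$. Then $\psi_n\to1$, and $r_{n-1}\le r_0\le\sigma+o(\sigma)$. For fixed $h$, we have $T_h\ge n-1$ with probability tending to one. So Lemma 9(b) and (4) give
$$r_{n-1}\ge R(h)-o(\sigma)\ge\psi(h)r_0-o(\sigma).$$
Letting $h\to\infty$ proves the lower bound.

Suppose instead that $n/K$ is bounded away from zero. Take $h_\pm$ from Lemma 9(d). They are bounded, and $\psi(h_\pm)\sim\psi_n$. The upper bound follows from (4) and
$$r_{n-1}\Pr(T_{h_-}\le n-1)\le R(h_-).$$

The upper bound is now proved uniformly in $n$. For large $v$ it implies $r_m\le2\sigma K/(m+K+1)$ for every $m$. Let $T=T_{h_+}$, and note that $T+K+1\ge Z(\mathcal I)/h_+$. Then
$$R(h_+)\le r_{n-1}+2\sigma h_+\,\mathbb E\Big[\frac K{Z(\mathcal I)}1_{\{T<n-1\}}\Big].$$
The expectation tends to zero by Cauchy–Schwarz, and $h_+=O(\psi_n)$. So (4) gives $r_{n-1}\ge\psi_n(r_0-o(\sigma))$.

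Corollary 5 follows by applying the lower bound to the parity weights. ∎

## Appendix D: Proofs of Theorem 6 and Corollary 7

All normalized weights satisfy $g_x\ge1_{\{x\}}$. So the loss is largest for $u(x,\{x\})=1$, and for these weights only truthful summaries are useful. If $z_*$ is the sum of $z$ over the two copies of $x$, then
$$1-\Phi(z)=\frac{D(z)}{z_*+D(z)},\qquad D(z)=\min_{y\text{ truthful}}z\big(\mathcal X(y)\setminus\{x\}\big).\tag{9}$$

Let $h\ge0$ satisfy $2^kh\to\beta<\infty$. We claim that $D(Z^h)\to\delta$ in probability, where $\delta=\infty$ if $\alpha=\infty$.

Put $q=2^k-1$ and $B=\binom vk$. Always $D(Z^h)\ge qh$, and $qh\to\beta$. Fix $d>\beta$, and let $Q$ count the truthful summaries with $Z^h(\mathcal X(y)\setminus\{x\})\le d$.

**First moment.** Let $p_l$ be the probability that $l$ given entries of $Z^h$ have sum at most $d$. For $h>0$ and integers $i\ge1$, an entry equals $hi$ with probability $(e^h-1)e^{-hi}$. There are $\binom Jl$ positive integer vectors of length $l$ with sum at most $J=\lfloor d/h\rfloor$. Hence
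$$e^{-d}\omega_l\le p_l\le\omega_l,\qquad\omega_l=(e^h-1)^l\binom Jl.\tag{10}$$
For $h=0$, the same bounds hold with $\omega_l=d^l/l!$. Since $q/J\to\beta/d<1$, Stirling's formula gives $q\,p_q^{1/q}\to\phi_\beta(d)$.

We also have $q/B^{1/q}\to\alpha$. To see this, use $\ln B=k\ln v-O(k\ln k)$. If $2^k\ge\frac12\log_2v$, the logarithms of $q/B^{1/q}$ and $2^kv^{-k/2^k}$ differ by $o(1)$. Otherwise both are at most $-k\ln2+o(1)$.

Thus
$$(\mathbb EQ)^{1/q}=(Bp_q)^{1/q}\to\phi_\beta(d)/\alpha.$$
If $\phi_\beta(d)<\alpha$, then $\mathbb EQ\to0$, and $D(Z^h)>d$ with probability tending to one.

**Second moment.** Suppose $\phi_\beta(d)>\alpha$, so that $\mathbb EQ\to\infty$. Since $\alpha$ is finite, $2^k\le(1+o(1))\log_2v$.

If two truthful summaries have $l$ omitted events in common, their subcubes share $2^l-1$ points other than $x$. For $l=0$, their contributions to $Q$ are independent. For $1\le l<k$, the fraction of such pairs is at most $(k^2/v)^l$, and both members count with probability at most $p_q\,p_{q-2^l+1}$.

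For $1\le i\le q$ and large $v$,
$$\omega_{i-1}/\omega_i\le q/(d-qh)\le Cq,$$
where $C\ge1$ depends only on $d$ and $\beta$. Also $(2^l-1)/l\le2^{k-1}/(k-1)$ for $1\le l<k$. So (10) gives, uniformly in $l$,
$$\frac{p_{q-2^l+1}}{p_q}\le e^d(Cq)^{2^l-1}\le e^d\,v^{(1/2+o(1))l}.$$
It follows that
$$\frac{\operatorname{Var}Q}{(\mathbb EQ)^2}\le\frac1{\mathbb EQ}+e^d\sum_{l\ge1}\big(k^2v^{-1/2+o(1)}\big)^l\to0 .$$
Hence $D(Z^h)\le d$ with probability tending to one. This proves the claim.

**The limit.** Since $h\to0$, the law of $Z^h_*$ converges to the one with density $ze^{-z}$. By (9), $1-\mathbb E\Phi(Z^h)$ converges to the value stated in the theorem. Taking $h=0$ settles $n=\infty$.

For $h>0$, Lemma 9(b) and symmetry in $x$ give $1-\mathbb E\Phi(Z^h)=\mathbb E\bar L_{T_h+1}$. For finite $n$ with $\beta<\infty$, both values $h_\pm$ of Lemma 9(d) satisfy $2^kh_\pm\to\beta$. Since $\bar L_n$ is nonincreasing and lies in $[0,1]$,
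$$\mathbb E\bar L_{T_{h_+}+1}-o(1)\le\bar L_n\le\mathbb E\bar L_{T_{h_-}+1}+o(1).$$
This proves the theorem for finite $\beta$.

If $\beta=\infty$, compare with the longer history $\lceil2^{v+k}/\beta'\rceil$ for fixed $\beta'$. Its value of $\delta$ is at least $\beta'$. Letting $\beta'\to\infty$ gives $\bar L_n\to1$. ∎

**Corollary 7.** Pass to subsequences. If $k\to\infty$, the limit in Theorem 6 is zero exactly when $\alpha=\beta=0$.

If $k$ is constant, the first condition holds automatically. Suppose $n/2^v\to\infty$. Choose $k'\to\infty$ slowly enough that both conditions hold for $k'$. By (9), omitting fewer events cannot increase the loss, so $\bar L_n\to0$.

Suppose instead that $n/2^v$ is bounded. We have $D(\mathbf 1+N)\ge1$, and the mean of $(\mathbf 1+N)_*$ is at most $2+2n/K$. By (9) and Jensen's inequality, $\bar L_n\ge1/(3+2n/K)$, which is bounded away from zero. ∎
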